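\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{step}{Step}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\del}{\partial}
\newcommand{\lra}{\longrightarrow}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Why does the contraction property\\ force an inner product?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ohta proved that a strictly convex, possibly asymmetric norm on $\R^n$, $n \ge 2$,
comes from an inner product if the gradient flows of all convex functions are contractive.
We give a short proof of this theorem.
It uses one test configuration and one inequality,
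and it needs no differentiability, symmetry or strict convexity of the norm at any stage.
The same inequality gives an explicit lower bound for the failure of contraction.
\end{abstract}

\section{Introduction}

Two gradient curves $\xi,\zeta$ of a convex function on a Hilbert space never move apart:
\begin{equation}\label{eq:cont}
\|\zeta(t)-\xi(t)\| \le \|\zeta(0)-\xi(0)\| \quad \text{for all}\ t \ge 0.
\end{equation}
This \emph{contraction property} underlies the uniqueness and stability theory of gradient flows,
and it extends to many nonlinear spaces (see \cite{AGS,Br}).
Normed spaces behave differently.
Ohta and Sturm \cite[\S 4]{OS} found a convex function on a strictly convex normed plane
for which \eqref{eq:cont} fails.
Ohta \cite[Theorem~3.1]{Oh} then showed that such a function exists
for every strictly convex, possibly asymmetric norm on $\R^n$, $n \ge 2$,
that is not induced from an inner product.
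Inner products have also been detected by other properties of gradient flows,
such as the Wasserstein contraction of heat flow \cite{OS}
and the evolution variational inequality \cite{vRT}, \cite[Proposition~8.9]{La}.

The proof in \cite{Oh}, which is the only earlier one we know of, has five steps.
It shows in turn that the norm is differentiable, that it is symmetric,
that its orthogonality relation is symmetric,
that planar sections of the unit sphere are ellipses, and that the parallelogram identity holds.
Each of the first four steps has its own coordinates, test functions and limiting argument.

Our purpose is to give a direct proof (Theorem~\ref{th:main}).
Let $\alpha_v$ be a supporting functional of the unit ball at a unit vector $v$.
The whole argument rests on one observation:
if a positive number $c$ lies strictly between $\alpha_w(v)$ and a larger value $\alpha_v(w)$,
then the gradient curves of $\max\{-\alpha_v,-c\alpha_w\}$ from $w$ and $-w$ move apart.
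Contraction therefore forces $\alpha_v(w)=\alpha_w(v)$ whenever one side is positive.
Expanding in a basis, we see that $\|\cdot\|^2$ is locally, and hence globally, a quadratic form.
The only tool from convex analysis is the existence of supporting functionals,
and no known characterization of inner products is invoked.

Several ingredients come from earlier work.
The idea of testing \eqref{eq:cont} on a maximum of two linear functions,
with one straight gradient curve on each side of the crease, is Ohta's \cite{Oh}.
The pairing $\alpha_v(w)$ is Lumer's semi-inner product \cite{Lu},
and it is classical that the symmetry of such pairings characterizes inner products (see \cite{Am}).
For smooth symmetric norms, this symmetry is the \emph{commutativity} of Ohta and P\'alfia \cite{OP},
who used it to prove contraction.
Our contribution is to choose one of the two linear functions
to be a multiple of the supporting functional at the initial displacement.
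This leads directly from contraction back to commutativity.

Section~\ref{sc:pre} fixes the definitions and identifies gradient curves of linear functions.
Section~\ref{sc:main} contains the proof of the theorem, a quantitative corollary,
and remarks on the hypotheses.

\section{Preliminaries}\label{sc:pre}

\subsection{Norms and gradient curves}\label{ssc:norm}

We adopt the setting of \cite{Oh}.
A (possibly asymmetric) \emph{norm} on $\R^n$ is a function $\|\cdot\|\colon \R^n \lra [0,\infty)$
that vanishes exactly at $0$ and satisfies
$\|cx\|=c\|x\|$ and $\|x+y\| \le \|x\|+\|y\|$ for $x,y \in \R^n$ and $c>0$.
The \emph{descending slope} of a convex function $f\colon \R^n \lra \R$ is
\[ |\del f|(x):=\limsup_{y \to x} \frac{\max\{f(x)-f(y),0\}}{\|y-x\|}. \]
A locally absolutely continuous curve $\xi\colon [0,T) \lra \R^n$ is a \emph{gradient curve} for $f$
if it satisfies the energy dissipation identity
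\begin{equation}\label{eq:EDI}
f\bigl( \xi(s) \bigr) -f\bigl( \xi(t) \bigr)
 =\frac{1}{2} \int_s^t \Bigl( \|\dot{\xi}(r)\|^2 +|\del f|^2 \bigl( \xi(r) \bigr) \Bigr) \,\dd r
\end{equation}
for $0<s<t<T$.

\subsection{Supporting functionals and straight gradient curves}\label{ssc:line}

For each $v$ with $\|v\|=1$, fix a linear function $\alpha_v$
such that $\alpha_v(v)=1$ and $\alpha_v \le \|\cdot\|$.
It exists by the Hahn--Banach theorem,
because $sv \mapsto s$ is dominated on the line $\R v$ by the sublinear function $\|\cdot\|$.
Any choice will do; it need not be continuous in $v$.
Setting $\alpha_{cv}:=c\alpha_v$ for $c \ge 0$, we have
\begin{equation}\label{eq:supp}
\alpha_v(v)=\|v\|^2, \qquad \alpha_v(x) \le \|v\| \|x\| \qquad \text{for all}\ v,x \in \R^n.
\end{equation}

We need just one fact about gradient curves:
\begin{equation}\label{eq:line}
\parbox{0.8\textwidth}{\itshape
If $f=-\alpha_v$ on an open set containing $\xi(t):=x+tv$ for all $t \in [0,T)$,
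then $\xi$ is a gradient curve for $f$ on $[0,T)$.}
\end{equation}
Indeed, \eqref{eq:supp} gives $|\del f|=\|v\|$ on that open set,
so both sides of \eqref{eq:EDI} equal $(t-s)\|v\|^2$.

For strictly convex norms, gradient curves are also described in \cite{Oh}
by the equation $\dot{\xi}=\cL(-\dd f(\xi))$,
where $\cL$ is the derivative of half the squared dual norm $\|\cdot\|_*^2/2$.
The curve in \eqref{eq:line} solves this equation too:
by \eqref{eq:supp}, the function $\beta \mapsto \|\beta\|_*^2/2-\beta(v)$
attains its minimum $-\|v\|^2/2$ at $\alpha_v$, whence $\cL(\alpha_v)=v$.
Thus either description can be used below.

\section{Contraction forces an inner product}\label{sc:main}

The following is \cite[Theorem~3.1]{Oh} with the assumption of strict convexity removed.
The condition $n \ge 2$ is implicit there and cannot be dropped (Remark~\ref{rm:hyp}(a)).

\begin{theorem}[Contraction forces an inner product]\label{th:main}
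Let $\|\cdot\|$ be a possibly asymmetric norm on $\R^n$, $n \ge 2$.
Assume that any two gradient curves $\xi,\zeta\colon [0,T) \lra \R^n$
for any convex function $f\colon \R^n \lra \R$ satisfy
\begin{equation}\label{eq:contr}
\|\zeta(t)-\xi(t)\| \le \|\zeta(0)-\xi(0)\| \quad \text{for all}\ t \in [0,T).
\end{equation}
Then $\|\cdot\|$ is induced from an inner product.
\end{theorem}

\begin{proof}
There are two steps, and only the first involves gradient curves.

\begin{step}\label{st:comm}
We claim that
\begin{equation}\label{eq:comm}
\alpha_v(w)=\alpha_w(v) \quad \text{whenever one of these two numbers is positive.}
\end{equation}
Suppose not.
After normalizing $v,w$ to unit length and interchanging them if necessary, we find $c>0$ with
\begin{equation}\label{eq:gap}
\alpha_w(v)<c<\alpha_v(w).
\end{equation}
Consider the convex function
\[ f:=\max\{ -\alpha_v,-c\alpha_w \}. \]
By the right inequality in \eqref{eq:gap},
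we have $f=-\alpha_v$ near $-w$ and $f=-c\alpha_w=-\alpha_{cw}$ near $w$.
Hence, by \eqref{eq:line},
\[ \xi(t):=-w+tv, \qquad \zeta(t):=w+tcw \]
are gradient curves for $f$ on some interval $[0,T)$ with $T>0$.
By the left inequality in \eqref{eq:gap}, for $t>0$,
\begin{equation}\label{eq:expand}
\|\zeta(t)-\xi(t)\| \ge \alpha_w\bigl( \zeta(t)-\xi(t) \bigr)
 =2+t\bigl( c-\alpha_w(v) \bigr) >2.
\end{equation}
Since $\|\zeta(0)-\xi(0)\|=\|2w\|=2$, this contradicts \eqref{eq:contr}.
\end{step}

\begin{step}\label{st:quad}
Given $u \neq 0$, choose a basis $e_1,\ldots,e_n$ of $\R^n$ in the open halfspace $\{\alpha_u>0\}$.
By \eqref{eq:comm}, the open set $U:=\bigcap_{i=1}^n \{\alpha_{e_i}>0\}$ contains $u$.
For $x=\sum_{i=1}^n x^i e_i \in U$, again by \eqref{eq:comm},
\[ \|x\|^2 =\alpha_x(x) =\sum_{i=1}^n x^i \alpha_x(e_i) =\sum_{i=1}^n x^i \alpha_{e_i}(x). \]
Thus $\|\cdot\|^2$ agrees near $u$ with a quadratic form $Q_u$.
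Quadratic forms that agree on a nonempty open set are equal, so $u \mapsto Q_u$ is locally constant.
As $\R^n \setminus \{0\}$ is connected, it is constant.
Therefore $\|\cdot\|^2$ is a positive-definite quadratic form on $\R^n$.
\qedhere
\end{step}
\end{proof}

In \cite[Remark~3.3]{Oh}, Ohta proposed weakening \eqref{eq:contr} to
\begin{equation}\label{eq:contC}
\|\zeta(t)-\xi(t)\| \le C\|\zeta(0)-\xi(0)\| \quad \text{for all}\ t \in [0,T).
\end{equation}
We do not decide when such a constant $C$ exists,
but the two curves of Step~\ref{st:comm} bound it from below.
Put
\[ \delta:=\sup_{\|v\|=\|w\|=1} \bigl( \alpha_v(w)-\max\{\alpha_w(v),0\} \bigr) \in [0,1]. \]
If $\delta=0$, then \eqref{eq:comm} holds.
So, by Step~\ref{st:quad}, $\delta>0$ for every norm on $\R^n$, $n \ge 2$,
that is not induced from an inner product.

\begin{corollary}\label{cr:C}
If \eqref{eq:contC} holds for all pairs of gradient curves of all convex functions on $(\R^n,\|\cdot\|)$,
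then $C \ge 1+\delta^2/8$.
\end{corollary}

\begin{proof}
Clearly $C \ge 1$, so assume $\delta>0$.
Take unit vectors $v,w$ such that $a:=\alpha_v(w)$ and $b:=\alpha_w(v)$ satisfy $a>b^+:=\max\{b,0\}$.
Define $f,\xi,\zeta$ as in Step~\ref{st:comm} with $c:=(a+b^+)/2 \in (0,1)$.
The curve $\zeta$ stays in $\{\alpha_v>c\alpha_w\}$ for all $t \ge 0$,
and $\xi$ stays in $\{\alpha_v<c\alpha_w\}$ for $0 \le t<T:=(a-c)/(1-cb)$.
By \eqref{eq:line}, both are gradient curves on $[0,T)$.
Letting $t \to T$ in \eqref{eq:expand} yields
\[ 2C \ge 2+(a-c)\frac{c-b}{1-cb} \ge 2+(a-c)(c-b^+) =2+\frac{(a-b^+)^2}{4}. \]
In the second inequality we used $0<1-cb \le 1$ if $b \ge 0$, and $c-b \ge c(1-cb)$ if $b<0$.
It remains to take the supremum over $v,w$.
\end{proof}

\begin{remark}\label{rm:hyp}
\begin{enumerate}[(a)]
\item
On $\R$, a symmetric norm is trivially induced from an inner product.
An asymmetric one is not, yet it satisfies \eqref{eq:contr}.
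To see this, identify $\alpha_v$ with the number $\alpha_v(1)$, which is strictly increasing in $v$.
The identity \eqref{eq:EDI} and Young's inequality give
$-(f \circ \xi)'=\|\dot{\xi}\|^2=|\del f|^2(\xi)$ almost everywhere,
so $-\alpha_{\dot{\xi}(t)}$ is a subgradient of $f$ at $\xi(t)$ for almost every $t$.
Monotonicity of subgradients then gives $(\zeta-\xi)(\dot{\zeta}-\dot{\xi}) \le 0$ almost everywhere,
and $\|\zeta-\xi\|$ is non-increasing.
Thus the connectedness used in Step~\ref{st:quad} is essential.

\item
It is enough to assume \eqref{eq:contr} for convex functions of class $C^{\infty}$.
Convolving the function $f$ of Step~\ref{st:comm} with an even, nonnegative mollifier of small support
gives a smooth convex function that still equals $f$ near $\pm w$.

\item
The theorem also holds in real normed spaces of infinite dimension.
Step~\ref{st:comm} is unchanged, and Step~\ref{st:quad}, applied in each two-dimensional subspace,
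gives the parallelogram identity.
\end{enumerate}
\end{remark}

\end{document}
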